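# Coarse corrections can destroy convergence for variational inequalities with a nonlinear term

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In Badea [2016], a multigrid method was introduced for the problem

$$u\in K:\quad \langle F'(u)+T(u),v-u\rangle\ge 0\quad\text{for any } v\in K. \tag{1}$$

Here $F$ is strongly convex with constant $\alpha$, $F'$ is $\beta$-Lipschitz, and $T$ is $\gamma$-Lipschitz but need not have a potential. The method freezes $T$ during $\kappa$ cycles of a monotone multigrid method, in the line of Mandel [1984], Kornhuber [1994] and Badea [2014]. Its convergence was proved for $\gamma/\alpha<1/2$ under a second condition, which implies $\kappa>2(\gamma/\alpha)(\tilde C+1)$, where $\tilde C/(\tilde C+1)$ bounds the convergence factor for $T=0$. For two-obstacle problems in three dimensions, $\tilde C$ grows exponentially with the number $J$ of levels.

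When $T=0$, coarse corrections are harmless, because they can only lower the energy. We ask whether this is still so when $T\neq0$. The condition on $\kappa$ suggests that the danger comes from a slow inner solver, so that a method without coarse levels should be the most fragile. We prove that the opposite happens.

- One-level Schwarz methods for two-obstacle problems in linear finite element spaces converge globally, for every fixed $\kappa\ge1$, if $\gamma/\alpha$ is below a threshold. The threshold depends only on $\beta/\alpha$, the number of colors and the shape regularity of the mesh. It does not depend on the mesh size, the overlap or the obstacles, however slow the method is.
- The V-cycle has no such threshold. Take the Dirichlet integral on the unit cube in $\mathbf R^3$, with the usual eight-color ordering. For every $q\in(0,1)$ and every $\kappa\le c_q2^{J/3}$, we construct two obstacles and a nonlocal $T$ with $\gamma/\alpha\le q$ for which the method has a nonconstant periodic orbit.

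For small $q$, therefore, projected Gauss–Seidel solves a problem on which the multigrid method built on it cycles forever. The exponential growth of $\kappa$ in Badea [2016] cannot be avoided.

The closest earlier results are those of Badea [2008, 2016], where the admissible $\kappa$ depends on the rate of the inner method. For linear two-stage methods, convergence with any number of inner steps is known under sign conditions (Lanzkron et al. [1991], Frommer and Szyld [1992]). Non-gradient perturbations of first-order methods are treated in Drusvyatskiy and Xiao [2023], and linear perturbations of coordinate descent in Avrachenkov et al. [2026]. We know of no earlier threshold for (1) that is independent of the stability constant of the decomposition, and of no earlier counterexample for the V-cycle.

The convergence proof measures half a derivative of the iterates with respect to the iteration index. This device comes from parabolic equations (Kaplan [1966]) and is related to the multipliers of Zames and Falb [1968]. The counterexample uses the logarithmic loss that lies behind the worst-case examples for SOR in Oswald [1994].

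Section 2 contains the abstract convergence theorem. Section 3 applies it to one-level methods, and Section 4 constructs the periodic orbits.

## 2 Abstract convergence results

Let $V$ be a real Hilbert space and $K\subset V$ a nonempty closed convex set. The Gâteaux differentiable functional $F$ and the operator $T:V\to V'$ satisfy, for all $v,w\in V$,

$$\begin{gathered}\alpha\|v-w\|^2\le\langle F'(v)-F'(w),v-w\rangle,\qquad \|F'(v)-F'(w)\|_{V'}\le\beta\|v-w\|,\\ \|T(v)-T(w)\|_{V'}\le\gamma\|v-w\|.\end{gathered}\tag{2}$$

For $\gamma<\alpha$, problem (1) has a unique solution $u$ (Badea [2008]). By (1) and (2),

$$E(v):=F(v)-F(u)+\langle T(u),v-u\rangle\ge\tfrac\alpha2\|v-u\|^2,\qquad v\in K. \tag{3}$$

Let $V_{ji}\subset V_j\subset V$ be closed subspaces, $j=1,\dots,J$, $i=1,\dots,I_j$, and write $I=\max_j I_j$. The first two assumptions and the algorithm are taken from Badea [2016].

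**Assumption 1.** *Given $w\in K$ and the corrections $w_J,\dots,w_{j+1}$ of the finer levels, a closed convex set $\mathcal K_j\subset V_j$ is prescribed, with $0\in\mathcal K_j$ and $w+w_J+\dots+w_{j+1}+\mathcal K_j\subset K$.*

A *cycle with load $g\in V'$* starts from $w\in K$ and visits the subspaces in the order $j=J,\dots,1$, $i=1,\dots,I_j$. At each visit, it adds to the current approximation the correction $w_{ji}\in V_{ji}$ that minimizes $F+\langle g,\cdot\rangle$ subject to $w_{j1}+\dots+w_{ji}\in\mathcal K_j$. We write $w_j=\sum_iw_{ji}$.

**Algorithm 1.** *Fix $\kappa\ge1$ and $u^0\in K$. For $n\ge0$, obtain $u^{n+1}$ from $u^n$ by $\kappa$ cycles with load $T(u^n)$.*

**Assumption 2.** *There are constants $0<\beta_{jk}=\beta_{kj}\le1$ such that*
$$\langle F'(v+v_{ji})-F'(v),v_{kl}\rangle\le\beta\beta_{jk}\|v_{ji}\|\,\|v_{kl}\|$$
*for all $v\in V$, $v_{ji}\in V_{ji}$ and $v_{kl}\in V_{kl}$.*

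In the usual stability assumption we allow a second norm. This separates the quality of the subspaces, measured by $C_0$, from the loss caused by the constraints, measured by $C_3$.

**Assumption 3.** *There are a norm $|\cdot|$ on $V$, induced by a scalar product, and constants $C_0>0$, $C_3\ge1$ with the following properties.*

*1. For all $v\in V$ and $v_{ji}\in V_{ji}$, we have $|v|\le C_0\|v\|$ and $|\sum v_{ji}|^2\le\sum\|v_{ji}\|^2$.*

*2. For any $v,w\in K$ and any corrections $w_{ji}$ with $w_{j1}+\dots+w_{ji}\in\mathcal K_j$, there are $v_{ji}\in V_{ji}$ such that $w_{j1}+\dots+w_{j,i-1}+v_{ji}\in\mathcal K_j$ and*
$$v-w=\sum v_{ji},\qquad\sum\|v_{ji}\|^2\le C_3^2\Big(|v-w|^2+\sum\|w_{ji}\|^2\Big).$$

We put
$$\Lambda=\frac\beta\alpha\,C_3\,I\max_k\sum_j\beta_{jk}.$$
Assumption 2 with $v_{kl}=v_{ji}$ shows that $\Lambda\ge1$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Suppose that (2) and Assumptions 1–3 hold, and that*
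$$\gamma/\alpha\le c/\Lambda. \tag{4}$$
*Then, for every $\kappa\ge1$ and every $u^0\in K$, Algorithm 1 converges, and*
$$\tfrac\alpha2\|u^n-u\|^2\le E(u^n)\le L^C\,2^{-n/L}E(u^0),\qquad L=\big\lceil 56\Lambda+8\Lambda^2C_0^2/\kappa\big\rceil. \tag{5}$$

Neither $C_0$ nor $\kappa$ appears in (4).

*Proof.* Dividing $F$ and $T$ by $\alpha$, we assume $\alpha=1$. We also assume $\gamma\le1/4$. The letter $C$ denotes absolute constants. We write
$$g_n=T(u^n),\quad F_n=F+\langle g_n,\cdot\rangle,\quad E_n=E(u^n),\quad D_n=F_n(u^n)-F_n(u^{n+1}),\quad\delta_n=\sqrt{2D_n}.$$
Then
$$E_{n+1}-E_n+D_n=-\langle g_n-T(u),u^{n+1}-u^n\rangle. \tag{6}$$
The right-hand side cannot be absorbed step by step without losing a factor $C_0$. We shall estimate its sum over long windows instead.

*Step 1: one outer iteration.* Consider a cycle with load $g_n$ that leads from $w$ to $z$, and let $d=\sum\|w_{ji}\|^2$. By strong convexity, it lowers $F_n$ by at least $d/2$.

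Let $v\in K$, take the $v_{ji}$ of Assumption 3, and let $z_{ji}$ be the approximation just after the correction $w_{ji}$. The optimality condition gives $\langle F_n'(z_{ji}),w_{ji}-v_{ji}\rangle\le0$. Expanding $F'(z)-F'(z_{ji})$ over the later corrections and using Assumptions 2 and 3, we get
$$\langle F_n'(z),z-v\rangle\le\sum\langle F'(z)-F'(z_{ji}),w_{ji}-v_{ji}\rangle\le\Lambda\sqrt d\,\big(|v-z|+3\sqrt d\big).$$

Among the $\kappa$ cycles of iteration $n$, choose one with the smallest $d$, so that $d\le\delta_n^2/\kappa$. Let $z_n$ be its output. With $|\cdot|_\kappa=\kappa^{-1/2}|\cdot|$, we have
$$\langle F_n'(z_n),z_n-v\rangle\le\Lambda\delta_n\big(|v-z_n|_\kappa+3\delta_n\big),\qquad v\in K. \tag{7}$$

For $y=u^n$ and $y=u^{n+1}$,
$$|y-z_n|_\kappa\le\delta_n,\qquad\|y-z_n\|^2\le9\Lambda\delta_n^2. \tag{8}$$
The first bound follows from Assumption 3 and the Cauchy–Schwarz inequality over the cycles. The second follows from (7) and
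$$\tfrac12\|y-z_n\|^2\le F_n(y)-F_n(z_n)+\langle F_n'(z_n),z_n-y\rangle.$$

Strong convexity and (7) with $v=u$ also give
$$F_n(z_n)-F_n(u)\le\Big(3\Lambda+\frac{\Lambda^2C_0^2}{2\kappa}\Big)\delta_n^2.$$
Since $E_n\le D_n+F_n(z_n)-F_n(u)+\gamma\|u^n-u\|^2$, and the last term is at most $E_n/2$ by (3), we obtain
$$E_n\le\tfrac L4D_n. \tag{9}$$

Finally, apply the Hahn–Banach theorem to separate the two sides of (7). It yields a linear functional $p_n$, whose norm dual to $|\cdot|_\kappa$ is at most $\Lambda\delta_n$, such that $\langle F_n'(z_n)-p_n,z_n-v\rangle\le3\Lambda\delta_n^2$ for all $v\in K$. Adding this inequality for two indices $n,m$ gives
$$\|z_n-z_m\|^2\le\langle p_n-p_m,z_n-z_m\rangle+\|g_n-g_m\|\,\|z_n-z_m\|+3\Lambda(\delta_n^2+\delta_m^2). \tag{10}$$

*Step 2: a window of iterations.* Let $\pi_k=4/(\pi(4k^2-1))$. The Fourier series of $|\sin|$ gives
$$\sum_{k\ge1}\pi_k|1-e^{ik\theta}|^2=|1-e^{i\theta}|.$$
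For sequences with a common period, with $n$ running over one period, define
$$[x]^2=\sum_{k\ge1}\pi_k\sum_n\|x_{n+k}-x_n\|^2,\qquad[y,x]=\sum_{k\ge1}\pi_k\sum_n\langle y_{n+k}-y_n,x_{n+k}-x_n\rangle.$$
The norm in the first definition is that of $V$ or of $V'$. Parseval's identity gives
$$\begin{gathered}{}[x]^2\le2\sum_n\|x_n\|^2,\qquad\Big|\sum_n\langle y_n,x_{n+1}-x_n\rangle\Big|\le[y][x],\\ [y,x]^2\le\sum_n|y_n|_{\kappa,*}^2\sum_n|x_{n+1}-x_n|_\kappa^2,\end{gathered}\tag{11}$$
where $|\cdot|_{\kappa,*}$ is the norm dual to $|\cdot|_\kappa$.

Fix a window $a\le n\le b$ and put $D=\sum_{n=a}^bD_n$. Make all our sequences periodic by repeating the indices $a,\dots,b,b,\dots,a$. Denote the resulting sequence of iterates by $U$.

By (8), $|z_{n+1}-z_n|_\kappa\le\delta_n+\delta_{n+1}$, so the last inequality in (11) gives $[p,z]\le C\Lambda D$. Summing (10) with the weights $\pi_k$, we get
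$$[z]^2\le C\Lambda D+[g][z].$$
Moreover, $[g]\le\gamma[U]$ by (2), and $[U-z]^2\le C\Lambda D$ by (8) and (11). As $\gamma\le1/4$, it follows that
$$[U]^2\le C\Lambda D. \tag{12}$$

Now let $0\le\chi_n\le1$ on the window, with $\chi_a=\chi_b=0$ and $|\chi_{n+1}-\chi_n|\le1/l$, $l\ge1$. Extend $\chi$ by zero on the reflected half of the period, and put $y_n=\chi_n(g_n-T(u))$. Since $\sum_k\pi_k\min(1,k^2/l^2)\le C/l$, we have from (2) and (3)
$$[y]\le\gamma[U]+C\gamma\Big(\frac1l\sum_{n=a}^bE_n\Big)^{1/2}.$$
Together with (6), (11) and (12), this gives
$$\sum_{n=a}^b\chi_n(E_{n+1}-E_n+D_n)\le C\gamma\sum_{n=a}^b\Big(\Lambda D_n+\frac{E_n}l\Big). \tag{13}$$
For a single index, (6) and (8) give directly
$$E_{n+1}-E_n+D_n\le C\gamma(\Lambda D_n+E_n). \tag{14}$$

*Step 3: summation of the windows.* Fix $N\ge1$ and let $\sigma_n=\max(1,\min(n,N-n,L))$. Define $t_0=0$ and $t_{k+1}=t_k+l_k$, where $l_k=\lceil\sigma_{t_k}/2\rceil$, until $N$ is reached. The first and the last intervals have length one, and $l_k/2\le\sigma_n\le3l_k$ on $[t_k,t_{k+1}]$.

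Call an interval *long* if $\sigma_{t_k}=L$, and *short* otherwise. There are at most $C\ln L$ short intervals and at least $N/L-3$ long ones. Let $\omega$ be the piecewise linear function with $\omega_0=1$ that doubles over each long interval and halves over each short one. Then
$$\omega_N\ge L^{-C}2^{N/L}.$$

Write $\omega$ as a combination of the hat functions of this partition. Apply (13) to the interior hats and (14) to the two extreme ones. If $c$ in (4) is small enough, we obtain
$$\omega_NE_{N+1}-E_0+\sum_{n=1}^N(\omega_{n-1}-\omega_n)E_n+\sum_{n=0}^N\omega_nD_n\le\frac18\sum_{n=0}^N\omega_n\Big(D_n+\frac{E_n}{\sigma_n}\Big).$$

Let $t_k<n\le t_{k+1}$. If the interval is short, then $\omega_{n-1}-\omega_n\ge\omega_n/(4\sigma_n)$, which absorbs the term in $E_n$ on the right. If it is long, then $\omega_n-\omega_{n-1}\le2\omega_n/L$ and $\sigma_n\ge L/4$. By (9), both terms in $E_n$ are then absorbed by $\frac78\omega_nD_n$. Hence $\omega_NE_{N+1}\le\frac98E_0$. With (14) for the first iterate, this proves (5). ∎

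**Remark 1.** Suppose that $K=V=\sum V_{ji}$ and $\mathcal K_j=V_j$. Then Assumption 3 holds with $C_3=1$ and the additive Schwarz norm
$$|v|^2=\min\Big\{\sum\|v_{ji}\|^2:\ v=\sum v_{ji}\Big\}.$$
For $J=1$, the condition $\gamma/\alpha\le c\,\alpha/(\beta I)$ is therefore sufficient for any family of $I$ subspaces with sum $V$.

The order $1/I$ is sharp. Let $V=\mathbf R^2$, $F=\|\cdot\|^2/2$, $T=\gamma\,\mathrm{Id}$, $\kappa=1$ and $I\ge5$. Let $V_{1i}$ be the line orthogonal to $(\cos\frac{i\pi}I,\sin\frac{i\pi}I)$. On the first coordinate axis,
$$u^{n+1}=-\big[\gamma+(1+\gamma)\cos^I(\pi/I)\big]u^n,$$
and convergence fails for $\gamma\ge\pi^2/(2I)$.

## 3 One-level methods

Let $V\subset H_0^1(\Omega)$ be the linear finite element space on a shape regular simplicial mesh, with $\|v\|=\|\nabla v\|_{L^2}$. Let $K=[\varphi,\psi]$, where $\varphi\le\psi$ belong to $V$. We take $J=1$ and $\mathcal K_1=K-w$.

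The subspaces $V_{11},\dots,V_{1I}$ are spanned by sets of nodal basis functions, and their sum is $V$. These sets may overlap. Typically, $V_{1i}$ collects the subdomains of color $i$. Projected Gauss–Seidel with $I$ colors is a special case.

**Corollary 1.** *There is $c'>0$, depending only on the dimension and the shape regularity, with the following property. If (2) holds and $\gamma/\alpha\le c'\alpha/(\beta I^3)$, then the one-level Algorithm 1 converges linearly for every $\kappa\ge1$ and every $u^0\in K$.*

*Proof.* We take $\beta_{11}=1$ and the norm $|\cdot|$ of Remark 1. It suffices to verify part 2 of Assumption 3 with $C_3=CI^2$, where $C$ now depends on the dimension and the shape regularity. We use nodal truncation, as is customary for obstacle problems (compare Badea et al. [2003]), but we start from an optimal unconstrained decomposition. The level index is omitted.

Put $w^i=w+w_1+\dots+w_i$ and $a_i=v-w^i$. Choose $y_i\in V_i$ with $a_I=\sum y_i$ and $\sum\|y_i\|^2=|a_I|^2$. At each node, let $b_i$ be the sum of the absolute values of $y_i$ and $w_i$. Starting with $R_1=a_I$, let $s_i$ be the projection of $R_i$ onto the interval
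$$[-b_i,b_i]\cap[\min(a_i,0),\max(a_i,0)],$$
and put $R_{i+1}=R_i-s_i$. Then $s_i\in V_i$. Also $w^i+s_i\in K$, since it lies between $w^i$ and $v$.

At a node where $a_I\ge0$, we have $0\le R_i\le a_I$ and
$$R_{i+1}=\max(0,\,R_i-b_i,\,R_i-a_i^+),\qquad R_i-a_i^+\le a_I-a_i\le\sum_{l>i}b_l.$$
By induction, $R_i\le\sum_{l\ge i}b_l$, and so $R_{I+1}=0$. The case $a_I\le0$ is symmetric. Thus the functions $v_i=w_i+s_i$ are admissible and have sum $v-w$.

For two vertices $x,x'$ of an element, put
$$G=\sum_l\big(|y_l(x)-y_l(x')|+|w_l(x)-w_l(x')|\big).$$
The endpoints of the above intervals at $x$ and at $x'$ differ by at most $G$. By induction, the values of $R_i$ and of $s_i$ differ by at most $(i+1)G$. Summing over the elements, we get
$$\sum\|s_i\|^2\le CI^4\Big(|a_I|^2+\sum\|w_i\|^2\Big).$$
Since $|a_I|\le|v-w|+(\sum\|w_i\|^2)^{1/2}$, the assertion follows from Theorem 1. ∎

## 4 Multigrid methods

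Let $\Omega=(0,1)^3$. Let $V_j\subset H_0^1(\Omega)$ be the linear finite element space on the uniform Kuhn triangulation of size $h_j=2^{-j}$, with nodal basis $\phi_{jx}$. We write $V=V_J$ and $h=h_J$. We take
$$(v,w)=\int_\Omega\nabla v\cdot\nabla w,\qquad F(v)=\tfrac12\|v\|^2,$$
so that $\alpha=\beta=1$, and we identify $V'$ with $V$. For a load $g$, the *residual* at $v$ is $v+g$.

The nodes of each level are divided into eight colors by the parities of their grid coordinates, the first color being (even, even, even). The basis functions of color $i$ are mutually orthogonal and span $V_{ji}$.

For $K=[\varphi,\psi]$, we use the level sets $\mathcal K_j=[\varphi_j,\psi_j]$ of Badea [2014]. Here $\varphi_J=\varphi-w$, $\psi_J=\psi-w$, and at each node $x$ of a level $j<J$,
$$\varphi_j(x)=\max_{\operatorname{supp}\phi_{jx}}(\varphi_{j+1}-w_{j+1}),\qquad\psi_j(x)=\min_{\operatorname{supp}\phi_{jx}}(\psi_{j+1}-w_{j+1}). \tag{15}$$
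The supports are closed.

**Theorem 2.** *For every $q\in(0,1)$ there is $c_q>0$ with the following property. If $1\le\kappa\le c_q2^{J/3}$, there exist $\psi\in V$ with $\psi\ge0$, an operator $T:V\to V$ with Lipschitz constant at most $q$, and $u^0\in K=[-\psi,\psi]$, for which the iterates of the above multigrid method are periodic and not constant.*

The idea is to divide $\Omega$ into $N$ cubes. A small load can push a sparse set of nodes against the obstacles, and this switches off the coarse corrections in a cube. The operator $T$ releases one cube at a time, in cyclic order. The iterates then travel a distance of order $\sqrt k$ in $k$ steps, and such a motion can be sustained by an operator with Lipschitz constant $O(1/\ln N)$.

We use the following standard facts (see Xu [1992] and Yserentant [1993]). For $w\in V_{ji}$ and $y\in V_k$, $k\le j$,
$$\|w\|_{L^2}\le Ch_j\|w\|,\qquad|(y,w)|\le C2^{-(j-k)/2}\|y\|\,\|w\|. \tag{16}$$
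On a cube, the $L^2$ projections $\Pi_j$ onto the level spaces satisfy $\sum_jh_j^{-2}\|v-\Pi_jv\|_{L^2}^2\le C\|v\|^2$. Finally, consider subspaces of the $V_{ji}$ that give every $v$ a decomposition with $\sum\|v_{ji}\|^2\le C\|v\|^2$. An unconstrained cycle over them contracts the residual by a factor less than one, depending only on this constant and on those in (16).

**Lemma 1.** *Suppose that $|(r,w)|\le\mu2^{-(j-l)/2}\|w\|$ for all $w\in V_{ji}$, $j\ge l$. Starting from the residual $r$, apply corrections from these spaces, using each space at most $\kappa$ times. Suppose that each correction $w$ lowers the squared norm of the residual by at least $\|w\|^2$. Then the sum $W$ of the corrections satisfies $\|W\|\le4\mu\sqrt\kappa$.*

*Proof.* Let $\Sigma$ be the sum of the squared norms of the corrections. Then $\Sigma+\|W\|^2\le-2(r,W)\le8\mu\sqrt{\kappa\Sigma}\le\Sigma+16\mu^2\kappa$. ∎

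*Proof of Theorem 2.* We choose three parameters, in this order and depending only on $q$: a large $N=8^{j_0}$, a small $\varepsilon$, and a small $\eta$. The letter $C$ denotes absolute constants, while $B$ denotes constants that may depend on $N$ and $\varepsilon$. Let $H=h_{j_2}$ be the power of two with $\eta/(2\kappa)<H\le\eta/\kappa$. Taking $c_q=\eta^{5/3}/2$, we have
$$\kappa H\le\eta,\qquad h\le\eta^2H^3. \tag{17}$$

Call a node of level $j$ *locked* if $\varphi_j=\psi_j=0$ there. By (15), a node is locked whenever the support of its basis function contains a locked node of the next finer level.

Unfolding (15), we see that $\psi_j(x)$ is the minimum of
$$\psi(x_J)-w(x_J)-\sum_{l>j}w_l(x_l) \tag{18}$$
over all chains of nodes $x_j=x$, $x_{l+1}\in\operatorname{supp}\phi_{lx_l}$. Along such a chain, $|x_l-x_J|\le4h_l$. The lower bounds have an analogous description.

*Step 1: free runs.* Divide $\Omega$ into $N$ cubes of side $h_{j_0}$, and put $\psi=0$ on their faces. For the moment, impose no bounds at the other nodes. A cycle then acts independently in each cube $Q$. The locked nodes of level $j$ include those on $\partial Q$ and lie within distance $4h_j$ of $\partial Q$. All other nodes are unconstrained. Let $V_j(Q)=V_j\cap H_0^1(Q)$. The cycle acts on the residual in $V_J(Q)$ as a linear operator $S$.

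We claim that $\|S\|\le\theta$ for an absolute constant $\theta<1$. Given $v\in V_J(Q)$, put $v_J=v$ and $v_{j_0}=0$. For $j_0<j<J$, obtain $v_j$ from $\Pi_jv$ by deleting the nodal values within distance $4h_j$ of $\partial Q$. Then $v_j-v_{j-1}$ vanishes at the locked nodes of level $j$. By Hardy's inequality,
$$\sum_jh_j^{-2}\|v-v_j\|_{L^2}^2\le C\|v\|^2+C\big\|v/\operatorname{dist}(\cdot,\partial Q)\big\|_{L^2}^2\le C\|v\|^2.$$
Splitting each $v_j-v_{j-1}$ into colors gives a stable decomposition, and the claim follows.

Let $\rho$ be the nodal function of $V_{j_0+1}(Q)$, normalized by $\|\rho\|=1$. We call the $\kappa$ cycles that start from the residual $\rho$ the *free run*. Its total correction is
$$\xi=S^\kappa\rho-\rho,\qquad1-\theta\le\|\xi\|\le2.$$

Next we show that $\xi$ is close to a smooth function, uniformly in $J$ and $\kappa$. Split $e\in V_J(Q)$ into its orthogonal projection on $V_j(Q)$ and a remainder. For the projection, apply (16) and Lemma 1 to the levels finer than $j+k$ in one cycle. For the remainder, use $\|S\|\le1$. This gives
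$$\operatorname{dist}(Se,V_{j+k}(Q))\le\operatorname{dist}(e,V_j(Q))+C2^{-k/2}\|e\|.$$
Choose $t_0$ with $\theta^{t_0}\le\varepsilon$. If $\kappa\le t_0$, iterate the last inequality with $k$ large. Otherwise, $\|S^\kappa\rho\|\le\varepsilon$. In both cases, $\xi$ lies within $\varepsilon$ of $V_{j_1}(Q)$, where $j_1$ depends only on $j_0$ and $\varepsilon$. We take $\eta$ so small that $j_2>j_1$.

The ball of radius 2 in $V_{j_1}(Q)$ is covered by finitely many $\varepsilon$-balls with centers in $C_0^\infty(Q)$. Take the orthogonal projections of suitable centers on $V_J(Q)$. Integrating by parts and using (16), we obtain $\tilde\rho,\tilde\xi\in V_J(Q)$ such that
$$\|\rho-\tilde\rho\|,\ \|\xi-\tilde\xi\|\le2\varepsilon,\qquad|(\tilde\rho,w)|+|(\tilde\xi,w)|\le Bh_j\|w\|\quad\text{for }w\in V_{ji}\cap H_0^1(Q). \tag{19}$$

*Step 2: switches.* Let $w_j^t$ be the correction at level $j$ in cycle $t$ of the free run, and put
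$$m(y)=\sum_{t=1}^\kappa\sum_j\ \max_{|x-y|\le8h_j}|w_j^t(x)|.$$
The squared norms of the corrections in cycle $t$ have sum at most $\theta^{2(t-1)}$. Hence, by (16),
$$\|m\|_{L^2(Q)}\le C\sum_{t,j}\|w_j^t\|_{L^2}\le C.$$

For each node $x$ of level $j_2$ inside $Q$, choose a point $y$ of the cube $x+(-H/8,H/8)^3$ at which $m^2$ does not exceed its mean over that cube. Let $s^+$ be a node of level $J-1$ nearest to $y$, and let $s^-=s^++(2h,0,0)$. We call these two nodes *switches*, and we put
$$\psi(s^\pm)=M_{s^\pm}=1+m(y).$$
All switches belong to the first color of level $J$. Write $\phi_s=\phi_{Js}$. Since $\|\phi_s\|^2=Ch$, we get from (17)
$$\Big\|\sum_sM_s\phi_s\Big\|^2\le ChH^{-3}\le C\eta^2. \tag{20}$$

Suppose that the approximation vanishes at the switches and that the residual is $\rho$. By (18), every bound coming from a switch is larger than the corresponding correction of the free run. Thus the free run is not affected by the new obstacles. Note also that $|\xi(s)|<M_s$.

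*Step 3: locked runs.* Suppose instead that every $s^+$ is on the upper obstacle and every $s^-$ is on the lower one. Let the residual be $r=a\tilde\rho+b\tilde\xi$, with $|a|,|b|\le1$. We define the *locked run* to be $\kappa$ cycles in which the relaxation of the switches at level $J$ is omitted.

The nodes $s^+$ and $s^-$ are joined by an edge of level $J-1$, so both are locked on that level. By induction over the levels, every node of a level $j<J$ whose basis function is positive at a switch is locked. Therefore the switches never move, and all nodes of the levels $j\le j_2$ are locked. By (19) and Lemma 1, the accumulated correction $W$ satisfies
$$\|W\|\le BH\sqrt\kappa\le B\eta \tag{21}$$
at every moment of the run.

We now turn this run into a true run of the algorithm. Let $W_t$ be the accumulated correction at the beginning of cycle $t$. Put $\lambda_s=\max_t|(r+W_t,\phi_s)|$, and define $f\in V$ by
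$$(f,v)=\sum_{s^-}\lambda_{s^-}v(s^-)-\sum_{s^+}\lambda_{s^+}v(s^+).$$
When $f$ is added to the load, each switch stays on its obstacle when it is relaxed. No other correction changes, because every other basis function that is not locked vanishes at the switches.

To estimate $f$, note that (19), (21) and the orthogonality of the $\phi_s$ give
$$\sum_s\lambda_s^2\le\sum_t\sum_s(r+W_t,\phi_s)^2\le Bh\,\kappa^2H^2.$$
Let $\bar v$ be the mean of $v\in V$ over the cube $X=x+(-H/2,H/2)^3$ that contains the switch $s$. The inverse and Sobolev inequalities give
$$|v(s)-\bar v|\le Ch^{-1/2}\|v-\bar v\|_{L^6(X)}\le Ch^{-1/2}\|\nabla v\|_{L^2(X)}.$$
These cubes are disjoint and $h\le H^3$, so $h\sum_sv(s)^2\le C\|v\|^2$. Consequently,
$$\|f\|\le B\kappa H\le B\eta. \tag{22}$$

*Step 4: an ideal orbit.* Number the cubes $Q_0,\dots,Q_{N-1}$, and let $\rho_i,\xi_i$ be the translates of $\rho,\xi$ to $Q_i$. We extend all such sequences to $\mathbf Z$ *antiperiodically*, that is, $\rho_{i+N}=-\rho_i$ and so on. Put
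$$\tau(i)=\Big(1-\frac{\ln(1+|i|)}{\ln(N/2)}\Big)^+,$$
$$\bar u^n=\frac12\sum_{k=1}^N\xi_{n-k},\qquad\bar g_n=\sum_{i\in\mathbf Z}\tau(i-n)\Big(\rho_i+\frac12\xi_i\Big).$$
Then $\bar u^{n+1}-\bar u^n=\xi_n$. For $0\le n<N$, the function $\bar u^n+\bar g_n$ equals $\rho_n$ in $Q_n$. In every other cube $Q_i$, it has the form $a\rho_i+b\xi_i$ with $|a|,|b|\le1$.

By treating $|i|\le2k$ and $|i|>2k$ separately, we find
$$\sum_{i\in\mathbf Z}\ln^2\frac{1+|i-k|}{1+|i|}\le Ck,\qquad k\ge1.$$
Functions supported in different cubes are orthogonal. Thus, for $1\le k\le N$,
$$\|\bar u^{n+k}-\bar u^n\|\ge(1-\theta)\sqrt k,\qquad\|\bar g_{n+k}-\bar g_n\|\le\frac{C\sqrt k}{\ln N}. \tag{23}$$
We fix $N$ so that $C/\ln N\le q(1-\theta)/4$.

*Step 5: the exact orbit.* For $0\le n<N$, we prescribe the free run in $Q_n$ and locked runs in the other cubes. We define four objects.

- The residual $r_n$ is obtained from $\bar u^n+\bar g_n$ by replacing $\rho_i,\xi_i$ with $\tilde\rho_i,\tilde\xi_i$ in the cubes other than $Q_n$.
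- The switch values $b_n(s)$ are $0$ in $Q_n$, and $b_n(s^\pm)=\pm M_{s^\pm}$ elsewhere.
- $Y_n$ is the total correction of these runs.
- $f_n$ is the sum of the additional loads of Step 3.

Extend these sequences antiperiodically. Since $K=-K$, a change of all signs takes runs into runs.

Let $v^n=\frac12\sum_{k=1}^NY_{n-k}$, so that $v^{n+1}=v^n+Y_n$. Let $u^n$ and $\hat u^n$ agree with $v^n$ at all nodes except the switches, where
$$u^n(s)=b_{n-1}(s)+Y_{n-1}(s),\qquad\hat u^n(s)=b_n(s).$$
Put
$$g_n=r_n+f_n-\hat u^n.$$

At the nodes where $\psi$ has not yet been defined, give it a value so large that, by (18), it affects none of these finitely many runs and $u^n,\hat u^n\in K$. By Steps 2 and 3, $\kappa$ cycles with load $g_n$ lead from $\hat u^n$ to $\hat u^n+Y_n=u^{n+1}$.

The same cycles lead from $u^n$ to $u^{n+1}$. Indeed, $u^n-\hat u^n\in V_{J1}$, so the very first minimization has the same result for both starting points. The coarse bounds (15) depend on the starting point only through the approximation reached after the finest level.

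At a switch, the values of $v^n$, $u^n$ and $\hat u^n$ are at most $M_s$ in absolute value. Hence (19)–(22) give
$$\|u^n-\bar u^n\|+\|g_n-\bar g_n\|\le C\sqrt N\,\varepsilon+B\eta.$$
Choose first $\varepsilon$ and then $\eta$ so that the right-hand side is at most $q(1-\theta)/8$. By (23), the points $u^0,\dots,u^{2N-1}$ are distinct, and
$$\|g_n-g_m\|\le q\|u^n-u^m\|\qquad\text{for all }n,m.$$
By the theorem of Kirszbraun [1934], the map $u^n\mapsto g_n$ extends to a $q$-Lipschitz operator $T:V\to V$. For this operator, Algorithm 1 produces the sequence $(u^n)$, which has period $2N$. ∎

**Corollary 2.** *There is an absolute constant $q_0>0$ with the following property. For $q\le q_0$, the problems of Theorem 2 are solved, for every $\kappa$ and from every starting point, by Algorithm 1 restricted to the finest level. The full multigrid method also converges for the same operators $T$, and every $\kappa$, when the obstacles are removed.*

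*Proof.* The first assertion is Corollary 1 with $I=8$. For the second, (16) gives $\sum_j\beta_{jk}\le C$, so Theorem 1 and Remark 1 apply with $\Lambda\le C$. ∎

**Remark 2.** The failure thus needs both the coarse levels and the obstacles. For this multigrid method and a fixed $\gamma/\alpha<1/2$, the estimates of Badea [2016] show that $\kappa$ of order $J2^J$ is sufficient. Theorem 2 shows that order $2^{J/3}$ is necessary. We have not determined the exact exponent. Our operator $T$ is nonlocal and depends on $J$ and $\kappa$, and we do not know whether similar examples exist for local operators or in two dimensions.
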